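# Approximate Controllability of the Continuity Equation of Frozen Transformers by a Single Bias Vector

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the continuity equation of a Transformer on the sphere $\mathcal S^{d-1}$, $d\ge3$, whose weights are frozen and the same in every layer. The only control is a bias $b(t)\in\mathbb R^d$ added to all tokens. Its size and the final time are unrestricted. We prove three results. First, under two explicit conditions on the value matrices and the ReLU feed-forward layer, one control steers any finite family of distinct atomless measures arbitrarily close to arbitrary targets. Second, unnormalized self-attention with identity weights and no feed-forward layer is approximately controllable from every atomless measure of full support, at every inverse temperature $\beta>0$. Third, in the first setting, suppose that $d\ge4$ and that the trace of the total value matrix lies strictly between the extreme eigenvalues of its symmetric part. Then the flow map of every Lipschitz non-local continuity equation can be approximated, uniformly over all initial measures. We also show that neither the free final time nor the trace condition can be dropped.**

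## I. INTRODUCTION

In the interacting particle description of Transformers [1], tokens are points of the unit sphere $\mathcal S:=\mathcal S^{d-1}$ and depth is time. We consider the equation

$$\partial_t\mu_t+\nabla\cdot\big((X[\mu_t](x)+\mathbf P_xb(t))\,\mu_t\big)=0\tag{1}$$

for the distribution of the tokens, with the drift

$$X[\mu](x)=\mathbf P_x\Big(\sum_{k}\int A_k(x,x')V_kx'\,d\mu(x')+\sum_l p_l\,\sigma(\langle q_l,x\rangle+c_l)\Big).\tag{2}$$

Here:

1) $\mathbf P_x=I-xx^\top$ models layer normalization.

2) Each of the finitely many heads has a value matrix $V_k$ and attention weights
$$A_k(x,x')=\frac{e^{\langle Q_kx,M_kx'\rangle}}{\int e^{\langle Q_kx,M_kx''\rangle}d\mu(x'')}.$$

3) The finitely many neurons have weights $p_l,q_l\in\mathbb R^d$ and $c_l\in\mathbb R$, and $\sigma$ is the ReLU.

4) All these weights are given and constant in time. The only control is $b(t)\in\mathbb R^d$. It is the same for every token and every input measure.

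We also consider the unnormalized self-attention drift

$$X[\mu](x)=\mathbf P_x\int e^{\beta\langle x,x'\rangle}x'\,d\mu(x').\tag{3}$$

For $b=0$ it gives the Wasserstein gradient flow used in [1] to study the clustering of tokens.

Adu and Gharesifard [2] treated the weights of a Transformer as controls. They asked whether its continuity equation can reproduce finitely many solutions of given non-local continuity equations. Once a model has been trained, however, its weights are often no longer available as controls. Bias-only tuning [3] and activation steering [4] act on such a model only by adding vectors. This leads to the following question.

*Problem 1.1:* With all weights frozen, can $b$ alone steer several measures simultaneously to prescribed targets? Can it reproduce the flow map of a given non-local continuity equation?

The closest result on the first question is due to Geshkovski, Rigollet and Ruiz-Balet [5]. They match finitely many pairs of measures using time-dependent attention and feed-forward weights. Uniform approximation results for measure-dependent maps and velocity fields [6], [7] also choose the weights to fit the target. Agrachev and Letrouit [8] and Marcotte and Bruna [9] interpolate finite token sequences with two fixed fields, whose signs and durations are the controls. For driftless non-local equations, [10] gives local controllability of finitely many observables. In [11], a frozen noisy attention model is steered by a feedback field that depends on the position of the token. Learning only the biases of wide random networks is studied in [12].

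In (1), by contrast, the state is infinite-dimensional, the control has $d$ components, and the drift cannot be switched off or reversed. The control fields generate only the finite-dimensional Möbius group of the sphere. For $\beta=0$ in (3), this leaves infinitely many conserved quantities, as in the theory of Watanabe and Strogatz [13], [14].

We follow the extension method of geometric control [15], used by Agrachev and Sarychev for fluids with finite-dimensional forcing [16]. The new ingredient is the use of Möbius maps as a microscope. They shrink almost all the mass to a point, where the frozen drift acts as a shear, and they then magnify the result. For ensembles, the same operation produces a relative motion of the measures that cannot be reversed. We overcome it by building small atoms into the measures, each of which lets us move its own measure separately.

Section II collects facts on non-local fields and Möbius maps. Section III states the results, and Section IV proves them.

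## II. PRELIMINARIES ON NON-LOCAL FIELDS AND MÖBIUS MAPS

Throughout, $d\ge3$ and $n=d-1$. Distances on $\mathcal S$ are Euclidean. The space $\mathcal P$ of probability measures on $\mathcal S$ carries the metric $\mathcal W_1$, and the compact space $\mathcal P\times\mathcal S$ carries the sum metric. We write $\|\cdot\|$ for the supremum norm and $\operatorname{dist}$ for the uniform distance between maps.

A *field* is a Lipschitz map $Y:\mathcal P\times\mathcal S\to\mathbb R^d$ with $Y[\mu](x)\perp x$. It is *local* if it does not depend on $\mu$. The drifts (2) and (3) are fields, and so is
$$K[\mu](x):=\mathbf P_x\int x'\,d\mu(x').$$

By the usual fixed point argument (see [17]), the continuity equation of a field has a unique solution $\mu_t$, carried by the characteristics $\dot x_t=Y[\mu_t](x_t)$. The same holds for fields that are piecewise continuous in time with a uniform Lipschitz constant. The *flow map* $e^{tY}:(\mu_0,x_0)\mapsto(\mu_t,x_t)$ is a homeomorphism, and $x_0\mapsto x_t$ is bi-Lipschitz. Flows therefore preserve distinctness of measures, absence of atoms, and full support.

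If $Y$ has Lipschitz constant $L$, Grönwall's inequality shows that $e^{tY}$ is $Ce^{CLt}$-Lipschitz and that

$$\operatorname{dist}(e^{tY},e^{tY'})\le Cte^{CLt}\|Y-Y'\|\tag{4}$$

for every field $Y'$. For a diffeomorphism $g$ of $\mathcal S$, put $(g^*Y)[\mu](x)=Dg(x)^{-1}Y[g_\#\mu](gx)$. The flows of $Y$ and $g^*Y$ are conjugate by $g$.

Let $G\cong SO_0(d,1)$ be the group of orientation-preserving Möbius maps of $\mathcal S$ [18]. It is generated by the flows of the fields $\mathbf P_xb$. Its Lie algebra $\mathfrak g$ consists of the *conformal fields* $\mathbf P_xb+\Omega x$, with $\Omega$ skew-symmetric. A sequence $g_j$ that leaves every compact subset of $G$ has a subsequence converging to a constant, locally uniformly away from one point. Hence:

**(M)** If such a sequence $g_j$ is given and $\mu_j$ converges to an atomless measure, then a subsequence of $(g_j)_\#\mu_j$ converges to a Dirac mass.

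For $a\in\mathcal S$, let $w=\pi_a(x)=2\mathbf P_ax/(1-\langle a,x\rangle)\in a^\perp$ be the stereographic chart with pole $a$ and origin $-a$. In this chart, $\mathbf P_ax=w/(1+|w|^2/4)$. For $v\in a^\perp$ and a linear map $B$ of $a^\perp$, let $T_{a,v}$ and $L_{a,B}$ be the local fields that read $v$ and $Bw$ in the chart. Both vanish at $a$, and

$$T_{a,v}(x)=\tfrac12\big(\mathbf P_xv-\langle a,x\rangle v+\langle v,x\rangle a\big).\tag{5}$$

Thus $\mathfrak n_a:=\{T_{a,v}:v\perp a\}$ is a subspace of $\mathfrak g$, and its elements vanish to second order at $a$. We call $B$ *conformal* if $B+B^\top$ is a multiple of $I$, in which case $L_{a,B}\in\mathfrak g$. A *shear* is a field $L_{a,\Sigma}$ with $\Sigma$ symmetric and trace-free.

For $0<\lambda\le1$, let $g_{a,\lambda}\in G$ be the map $w\mapsto\lambda w$. With $r=|x-a|$, a direct computation gives

$$|Dg_{a,\lambda}(x)^{-1}|\le C\frac{(\lambda+r)^2}{\lambda},\qquad |g_{a,\lambda}x+a|\le \frac{C\lambda}{\lambda+r}.\tag{6}$$

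For $z\ne-a$, let $h_{a,z}\in G$ be the translation in the chart $\pi_{-a}$ that sends $a$ to $z$. It fixes $-a$, and its derivative there is the identity.

For the drift (2), put $V=\sum_kV_k$ and $V_s=(V+V^\top)/2$. We need the following assumption, which places no condition on $Q_k$ and $M_k$.

*Assumption 2.1:*

1) $V_s\neq0$.

2) Some neuron satisfies $p_l\ne0$ and $|c_l|<|q_l|$, and its switching hyperplane $\{\langle q_l,x\rangle+c_l=0\}$ is shared by no other neuron.

## III. MAIN RESULTS

The first theorem answers the first question of Problem 1.1.

*Theorem 3.1:* Let $d\ge3$, and let the drift (2) satisfy Assumption 2.1. Let $\mu_1,\dots,\mu_N\in\mathcal P$ be distinct and atomless, and let $\nu_1,\dots,\nu_N\in\mathcal P$ be arbitrary. For every $\epsilon>0$ there exist $t_f>0$ and a piecewise constant $b:[0,t_f]\to\mathbb R^d$ such that the solutions of (1) starting from the $\mu_i$ satisfy
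$$\mathcal W_1(\mu_{i,t_f},\nu_i)\le\epsilon\qquad\text{for all } i.$$

By continuity of the flow map, the same control works, with error $2\epsilon$, for all empirical measures close enough to the $\mu_i$. The theorem can also be iterated, so one control can visit, in order, any finite list of snapshots of $N$ prescribed curves.

The second theorem shows that a bias can undo the clustering of (3), with no feed-forward layer at all.

*Theorem 3.2:* Let $d\ge3$, and let $X$ be the drift (3) with $\beta>0$. Let $\mu\in\mathcal P$ be atomless with full support. For every $\nu\in\mathcal P$ and $\epsilon>0$ there exist $t_f>0$ and a piecewise constant $b$ such that the solution of (1) starting from $\mu$ satisfies $\mathcal W_1(\mu_{t_f},\nu)\le\epsilon$.

For $\beta=0$ the conclusion is false. The velocity is then always conformal, so $\mu_t$ remains a Möbius image of $\mu$.

The third theorem concerns the second question. It covers all measures at once, and hence token sequences of all lengths.

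*Theorem 3.3:* Let $d\ge4$. Let the drift (2) satisfy Assumption 2.1 and

$$\lambda_{\min}(V_s)<\operatorname{tr}V<\lambda_{\max}(V_s).\tag{7}$$

Let $\chi_t$, $t\in[0,1]$, be fields that are continuous in $t$ and have a uniform Lipschitz constant. For every $\epsilon>0$ there exist $t_f>0$ and a piecewise constant $b$ such that the flow map of (1) at time $t_f$ is within $\epsilon$ of the flow map of $\chi$ at time $1$, uniformly on $\mathcal P\times\mathcal S$.

Two of the restrictions above are unavoidable.

*Proposition 3.1:* Let $X$ be any field, with Lipschitz constant $L$.

1) Suppose a control steers the uniform measure to within $\epsilon\le1/8$ of $\frac12(\delta_e+\delta_{-e})$. Then $2Lt_f\ge\log(1/\epsilon)-C_d$.

2) Suppose $X-K$ has Lipschitz constant less than $1/5$. Then there is a smooth local field $\chi$ such that $e^\chi$ is not a uniform limit of flow maps of (1).

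Part 2 applies to one head with $V=I$ and small $Q,M,p_l$. Such weights can satisfy Assumption 2.1, so Theorem 3.1 can hold while uniform approximation fails.

We obtain no upper bound on $t_f$. The results do not cover $d=2$, layer-dependent weights, or ensembles for (3). They also do not cover normalized attention without a feed-forward layer, or the architecture of [2], whose feed-forward layer sees only the output of attention.

## IV. PROOFS OF MAIN RESULTS

Subsections A and B identify fields whose flows the bias can imitate. Subsections C and D prove Theorem 3.1. The remaining three subsections prove the other results.

### A. Admissible fields

Let $\mathcal R$ be the uniform closure of the set of flow maps of (1), over all $t_f\ge0$ and all piecewise constant $b$. It is a semigroup. A field $Y$ is *admissible* if $e^{tY}\in\mathcal R$ for all $t\ge0$. Let $\mathcal A$ be the set of admissible fields.

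For tuples of measures, write $\boldsymbol\mu\rightsquigarrow\boldsymbol\nu$ if $\boldsymbol\nu$ is a limit of tuples reached from $\boldsymbol\mu$, each by a single control. This relation is transitive, because flow maps are continuous. It is also preserved under limits in $\boldsymbol\nu$.

*Lemma 4.1:* The set $\mathcal A$ is a convex cone that contains $X$ and $\mathfrak g$ and is invariant under $g^*$ for $g\in G$. It contains every field that is a uniform limit of its elements. If $Y_t\in\mathcal A$ is continuous in $t$ with a uniform Lipschitz constant, then its flow maps belong to $\mathcal R$.

*Proof:* Closedness follows from (4). So does the last claim, by piecewise constant approximation. A telescoping sum shows that

$$\Phi_s\in\mathcal R,\quad\operatorname{dist}(\Phi_s,e^{sY})=o(s)\quad\Longrightarrow\quad Y\in\mathcal A,\tag{8}$$

since $\Phi_{t/j}^{\,j}\to e^{tY}$. Taking $\Phi_s=e^{sY}e^{sY'}$ gives stability under sums.

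For $\delta>0$, the field $\delta X+\mathbf P_xb$ is a positive multiple of a field occurring in (1). Letting $\delta\to0$ gives $\mathbf P_xb\in\mathcal A$. Hence $G\subset\mathcal R$, which proves the remaining claims. ■

*Lemma 4.2:* The shears and $\mathfrak g$ span a dense subspace of the continuous tangent vector fields on $\mathcal S$.

*Proof:* Work in a fixed chart $\pi_a$, identified with $\mathbb R^n$. The span is invariant under translations of the chart, since these lie in $G$ and Möbius maps send shears to shears modulo $\mathfrak g$. The shears with poles $a$ and $-a$ read
$$\Sigma w\quad\text{and}\quad\Sigma w-2F_\Sigma(w),\qquad F_\Sigma(w):=w\,\frac{\langle w,\Sigma w\rangle}{|w|^2}.$$
So the span contains every translate of every $F_\Sigma$.

Away from the origin, the Fourier transform of $\langle w,\Sigma w\rangle/|w|^2$ is a nonzero multiple of $\langle k,\Sigma k\rangle/|k|^{n+2}$ [19, Ch. III, §3.3]. Differentiating in $k$, we find that $\widehat F_\Sigma(k)$ is a nonzero multiple of
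$$|k|^{-n-4}\big(2|k|^2\Sigma k-(n+2)\langle k,\Sigma k\rangle k\big).$$
For each $k\neq0$ this expression is onto as a function of $\Sigma$. Indeed, $\Sigma k$ is arbitrary, and its components across and along $k$ are multiplied by $2|k|^2$ and $-n|k|^2$.

Consequently, every $v$ with $\hat v\in C_c^\infty(\mathbb R^n\setminus\{0\})$ equals $\int F_{\Sigma(c)}(\cdot-c)\,dc$ for some Schwartz function $\Sigma(\cdot)$. The spherical length of a vector $v$ at $w$ is $|v|/(1+|w|^2/4)$, so this integral converges uniformly on $\mathcal S$. Such $v$ are dense in $C_0(\mathbb R^n;\mathbb R^n)$, and hence among the fields vanishing at $a$. Finally, $\mathfrak g$ supplies any value at $a$. ■

### B. Magnifying the frozen drift

In Subsections B–D, $X$ is given by (2) and satisfies Assumption 2.1.

*Proposition 4.1:* The following hold.

1) $\kappa K\in\mathcal A$ for some scalar $\kappa\ne0$.

2) There is a dense subspace $\mathcal U$ of the continuous tangent fields, consisting of smooth fields, with this property: for each $u\in\mathcal U$ there is a smooth $\zeta:\mathcal S\to\mathfrak g$ such that $u+\int\zeta\,d\mu\in\mathcal A$.

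The scalar $\kappa$ is real if $d\geq4$. If $d=3$, the tangent planes are complex lines and $\kappa$ may be complex. In both cases multiplication by $\kappa$ commutes with $G$ and preserves $\mathfrak g$ and each $\mathfrak n_a$, which is all we use in Subsections C and D.

*Proof:* Call $y\in\mathcal S$ *regular* if it lies on no switching hyperplane. Fix such a $y$ and put $a=-y$. Let $v$ and $B$ be the value and the Jacobian of $X[\delta_y]$ at the origin of the chart $\pi_a$, and let $J=\mathbf P_yV|_{y^\perp}$.

For a measure $\nu$, we have $A_k(x,x')=1+O(|x'-y|+\int|x''-y|\,d\nu)$. Therefore
$$\int A_k(x,x')\,x'\,d\nu=y+\int\mathbf P_yx'\,d\nu+O\Big(\int|x'-y|^2d\nu\Big).$$
Define $X_0[\nu]=T_{a,v}+L_{a,B}+T_{a,\,J\int\mathbf P_yx'd\nu}$. Taylor's formula gives, for all $\nu$ and $x$,

$$|X[\nu](x)-X_0[\nu](x)|\le C\Big(|x-y|^2+\int|x'-y|^2d\nu\Big).\tag{9}$$

Let $g=g_{a,\lambda}$. By (6) and (9),
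$$\sup_x|g^*(X-X_0)[\mu](x)|\le C\lambda\Big(1+\int\frac{d\mu(x')}{(\lambda+|x'-a|)^2}\Big).$$
Moreover,
$$g^*X_0[\mu]=\lambda^{-1}T_{a,v}+L_{a,B}+\int T_{a,\,Jw'/(1+\lambda^2|w'|^2/4)}\,d\mu(x'),\qquad w'=\pi_a(x').$$

Let $f\ge0$ be a smooth function on $SO(d)$. By Lemma 4.1, the Haar integral
$$\int f(R)\,R^*(g^*X-\lambda^{-1}T_{a,v})\,dR$$
is admissible. For each $x'$, the point $Rx'$ is uniformly distributed on $\mathcal S$. Since $n\ge2$, the function $|\pi_a|$ is integrable on $\mathcal S$, and the spherical average of $\lambda(\lambda+|x'-a|)^{-2}$ tends to $0$. So as $\lambda\to0$, the integral converges uniformly in $(\mu,x)$ to

$$Z_f[\mu]=u_f+\int\zeta_f\,d\mu,\tag{10}$$

where
$$u_f=\int f(R)\,R^*L_{a,B}\,dR,\qquad\zeta_f(x')=\int f(R)\,R^*T_{a,J\pi_a(Rx')}\,dR.$$
Both $u_f$ and $\zeta_f$ are smooth, because a rotation of the argument can be transferred to $f$. Hence $Z_f\in\mathcal A$.

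Take $f=1$. The field $u_1$ is invariant under $SO(d)$, so it vanishes. In $\zeta_1$ we may replace $J$ by its average under conjugation by the rotations of $y^\perp$. This average is a scalar $\kappa$ with real part $\operatorname{tr}J/n$. Thus $\zeta_1(x')$ is $\kappa$ times the average of $T_{a,\pi_a(x')}$ over $a\in\mathcal S$.

By symmetry, the skew-symmetric part of (5) averages to zero and $\pi_a(x')$ averages to a multiple of $x'$. The multiple is $2$, because $\langle\pi_a(x'),x'\rangle=2(1+\langle a,x'\rangle)$. We conclude that

$$Z_1=\kappa K,\qquad n\operatorname{Re}\kappa=\operatorname{tr}V-\langle y,Vy\rangle.\tag{11}$$

The last expression vanishes identically on $\mathcal S$ only if $V_s=0$. Regular points are dense, so part 1 follows.

For part 2, choose a point $y_0$ on the switching hyperplane of the neuron in Assumption 2.1, on no other switching hyperplane, and with $\mathbf P_{y_0}p_l\ne0$. As $y\to y_0$ from the two sides, $B$ has two limits, which differ by

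$$(\mathbf P_{y_0}p_l)(\mathbf P_{y_0}q_l)^\top.\tag{12}$$

This map has rank one, so it is not conformal. Hence $B$ is not conformal at some regular $y$, which we now fix.

Let $\mathcal U=\mathfrak g+\{u_f:f\text{ smooth, of any sign}\}$. For a large constant $c$, the field $Z_{f+c}$ is admissible, and $u_{f+c}=u_f$. So $\mathcal U$ has the required property.

Concentrating $f$ near a point shows that the closure of $\mathcal U$ contains every $R^*L_{a,B}$. The group $SO(n)$ acts irreducibly on trace-free symmetric matrices, so this closure contains every shear. Lemma 4.2 now gives density. ■

### C. Moving the measures separately

For $g\in G$, put $K_g=g^*(\kappa K)$. This field is admissible, and $K_g[\mu]\in\mathfrak g$ for every $\mu$.

A tuple $\boldsymbol\mu\in\mathcal P^k$ is *flexible* if $\mathfrak g^k$ is generated, as a convex cone, by the vectors
$$(K_g[\mu_1],\dots,K_g[\mu_k]),\quad g\in G,\qquad\text{and}\qquad(\xi,\dots,\xi),\quad\xi\in\mathfrak g.$$
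Finitely many generators then suffice, so flexibility is an open condition. Every single measure is flexible.

*Lemma 4.3:* Let $u$ be a local field and let $\xi_1,\dots,\xi_k\in\mathfrak g$. Suppose that the tuple with entries $\mu_i(t)=(e^{t(u+\xi_i)})_\#\mu_i$ is flexible for $0\le t\le t_1$. Then $\boldsymbol\mu\rightsquigarrow\boldsymbol\mu(t_1)$.

If $u\in\mathcal U$, this motion is produced by elements of $\mathcal R$ that transport any further measure along a field $u+\eta(t)$. Here $\eta(t)\in\mathfrak g$ depends on that measure.

*Proof:* Let $u\in\mathcal U$, with $\zeta$ as in Proposition 4.1. We seek finitely many $g_j\in G$, continuous functions $\alpha_j(t)\ge0$, and a continuous $\xi(t)\in\mathfrak g$ such that
$$\sum_j\alpha_j(t)K_{g_j}[\mu_i(t)]+\xi(t)=\xi_i-\int\zeta\,d\mu_i(t)\qquad\text{for all } i.$$
At a given time, flexibility provides a solution with all $\alpha_j>0$ for which the underlying linear map is onto. This solution extends continuously to nearby times. A partition of unity joins the local solutions.

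The field $u+\int\zeta\,d\mu+\sum_j\alpha_j(t)K_{g_j}+\xi(t)$ is admissible at each time. It equals $u+\xi_i$ at $\mu_i(t)$, and it differs from $u$ by a conformal field at every measure. Lemma 4.1 proves the claims for $u\in\mathcal U$.

A general $u$ is a uniform limit of elements of $\mathcal U$. By (4) and openness, the approximating paths are flexible, and we pass to the limit. ■

A finite set $F\subset\mathcal S$ is *spanning* if $\sum_{a\in F}\mathfrak n_a=\mathfrak g$. This property is Möbius invariant. By (5), the set $\{\pm e_1,\dots,\pm e_d\}$ is spanning. By analyticity, so is almost every set of $2d$ points. An atom of one entry of a tuple is *private* if no other entry has an atom at the same point.

*Lemma 4.4:* If each of $\mu_1,\dots,\mu_{k-1}$ has a spanning set of private atoms in $(\mu_1,\dots,\mu_k)$, then this tuple is flexible.

*Proof:* Fix $a\in\mathcal S$ and a unit vector $z\perp a$, and put $g=h_{a,z}\,g_{a,\lambda}$. As $\lambda\to0$,
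$$g_\#\mu\to\mu(\{a\})\,\delta_z+(1-\mu(\{a\}))\,\delta_{-a}.$$
For $\xi\in\mathfrak g$, we also have $\lambda g^*\xi\to T_{a,\xi(-a)}$. Therefore
$$\lambda K_g[\mu]\to\mu(\{a\})\,\kappa T_{a,z}\qquad\text{for every }\mu.$$
If $a$ is a private atom of $\mu_i$, the closure of the cone thus contains $\mathfrak n_a$ in position $i$, with zeros elsewhere. These subspaces and the diagonal span $\mathfrak g^k$. A dense convex cone in a finite-dimensional space is the whole space. ■

*Lemma 4.5:* Suppose $\nu_1,\dots,\nu_k$ are distinct and each of $\nu_1,\dots,\nu_{k-1}$ has a spanning set of atoms. Then $\boldsymbol\nu\rightsquigarrow\boldsymbol\nu'$ for some flexible $\boldsymbol\nu'$.

*Proof:* Fix $i\ne j$ and $a\in\mathcal S$. We claim that the analytic function $g\mapsto(K_g[\nu_i]-K_g[\nu_j])(a)$ on $G$ is not identically zero. If it were, the maps $w\mapsto2(w-c)$ in the chart $\pi_a$ would give
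$$\int_{\mathbb R^n}\frac{w-c}{1+|w-c|^2}\,d(\nu_i-\nu_j)(w)=0\qquad\text{for all }c.$$
The kernel $w/(1+|w|^2)$ equals $\int_0^\infty we^{-s|w|^2}e^{-s}ds$, so its Fourier transform has no zero outside the origin. Hence $\nu_i=\nu_j$ on $\mathcal S\setminus\{a\}$, and so on $\mathcal S$. This contradiction proves the claim.

There are only countably many atoms. We can therefore fix $g$ such that $K_g[\nu_i](a)\ne K_g[\nu_j](a)$ whenever $a$ is a common atom of two entries.

The flow of $K_g$ moves $\nu_i$ by Möbius maps $h_i(t)$. These solve an analytic differential equation on $G$, so they are analytic in $t$. Let $a$ and $a'$ be atoms of different entries $\nu_i$ and $\nu_j$. The curves $h_i(t)a$ and $h_j(t)a'$ differ in initial position or initial velocity, so they meet at only countably many times. At some time $t>0$ all atoms are therefore private, and Lemma 4.4 applies. ■

### D. Reaching a flexible tuple

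Two measures are *equivalent* if an element of $G$ maps one to the other. The next lemma will prevent two measures from merging while we create atoms.

*Lemma 4.6:* Let the entries of $\boldsymbol\mu$ be distinct and atomless. Every neighborhood of $\boldsymbol\mu$ contains a tuple $\boldsymbol\mu'$ with $\boldsymbol\mu\rightsquigarrow\boldsymbol\mu'$ whose entries are atomless and pairwise inequivalent.

*Proof:* By (M), the sets $H_{ij}=\{h\in G:h_\#\mu_i=\mu_j\}$ are compact. For $i\ne j$ and $h\in H_{ij}$, consider the bilinear form
$$\Gamma_h(u,\varphi)=\int\langle\nabla\varphi,\,h_*u-u\rangle\,d\mu_j$$
on smooth local fields $u$ and smooth functions $\varphi$.

This form has infinite rank. Indeed, $h$ moves some point of $\operatorname{supp}\mu_j$, since $\mu_i\neq\mu_j$. That point has a neighborhood $O$ with $hO\cap O=\emptyset$. For $u$ and $\varphi$ supported in $O$, the form equals $-\int\langle\nabla\varphi,u\rangle\,d\mu_j$. The set $O$ contains infinitely many disjoint open sets of positive mass, which gives the claim.

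By density and compactness, choose $u_1,\dots,u_m\in\mathcal U$ and finitely many $\varphi_s$ such that the matrix $(\Gamma_h(u_l,\varphi_s))$ has rank greater than $2\dim G$ for all such $i,j,h$. Let $Y_l=u_l+\int\zeta_l\,d\mu\in\mathcal A$. For $z\in\mathbb R^m$, let $\mu_i^z$ be the image of $\mu_i$ under the time-one flow of $\sum_l z_lY_l$. Since the kernels are smooth, the map
$$\Psi_{ij}(z,h)=\Big(\int\varphi_s\,d(h_\#\mu_i^z-\mu_j^z)\Big)_s$$
is $C^1$.

For $h\in H_{ij}$, the derivative $\partial_z\Psi_{ij}(0,h)$ is the matrix above plus a matrix that factors through $\mathfrak g$. Its rank therefore exceeds $\dim G$. Near $(0,h)$, the zeros of $\Psi_{ij}$ thus lie in a $C^1$ manifold of dimension $m-1$, whose projection to $\mathbb R^m$ is a null set.

By (M), if $z\to0$ and $h_\#\mu_i^z=\mu_j^z$, then $h$ approaches $H_{ij}$. Hence the $\mu_i^z$ are pairwise inequivalent for almost every small $z$. Choose such a $z$ with positive entries. Then $\sum_l z_lY_l\in\mathcal A$, so $\boldsymbol\mu\rightsquigarrow\boldsymbol\mu^z$. ■

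*Proposition 4.2:* Every tuple of distinct atomless measures can be steered by a control to a flexible tuple.

*Proof:* We use induction on the length $k$. The case $k=1$ is trivial. By openness, it is enough to show that $\boldsymbol\mu\rightsquigarrow\boldsymbol\nu'$ for some flexible $\boldsymbol\nu'$.

Apply the induction hypothesis and then Lemma 4.6. We may thus assume that $(\mu_1,\dots,\mu_{k-1})$ is flexible and that all $k$ measures are atomless and pairwise inequivalent.

For each $i<k$, fix $2d$ points of $\operatorname{supp}\mu_i$, with all the chosen points distinct. For small $r$, move each point by less than $r/2$, so that the $2d$ points belonging to each $i$ form a spanning set. Call the resulting points $a_l$.

For $j\ge0$, choose $u_j\in\mathcal U$ with $\|u_j\|\le Cr2^{-j}$ whose time-one flow maps the closed ball of radius $r2^{-j}$ about each $a_l$ into the open ball of half that radius. Cutting off the fields $\mathbf P_xa_l$ gives a smooth field with these properties. They persist under approximation, by (4).

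Apply $u_0,u_1,\dots$ in turn for unit time, using Lemma 4.3 with $\xi_i=0$. The flows of the $u_j$ move each point by at most $Cr$ in total. So for small $r$ the first $k-1$ measures remain flexible. They converge to measures $\nu_i^r$ that have spanning sets of atoms and satisfy $\mathcal W_1(\nu_i^r,\mu_i)\le Cr$.

Meanwhile, $\mu_k$ is transported by a field $u(t)+\eta(t)$ with $\eta(t)\in\mathfrak g$. Its flow is $h_t\circ\psi_t$, where $h_t\in G$ is the flow of $\eta$ and $\psi_t$ is the flow of $h_t^*u(t)$. The function $\Lambda(h)=\sup_x|Dh(x)^{-1}|$ is continuous and proper on $G$. As long as $\Lambda(h_t)\le r^{-1/2}$, the map $\psi_t$ stays within $Cr^{1/2}$ of the identity. There are two cases.

*Case 1: along a sequence $r\to0$, the value $\Lambda(h_t)=r^{-1/2}$ is attained.* Stop at the first such time and let $r\to0$. By (M),
$$\boldsymbol\mu\rightsquigarrow(\mu_1,\dots,\mu_{k-1},\delta_p)$$
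for some $p$. Repeat the construction from this tuple with a fixed small $r$. A Dirac mass remains a Dirac mass, so in the limit we reach $(\nu_1^r,\dots,\nu_{k-1}^r,\delta_{p'})$. Its entries are distinct.

*Case 2: for all small $r$, we have $\Lambda(h_t)<r^{-1/2}$ for all $t$.* Along a sequence $t\to\infty$, the last measure converges to $\nu_k^r=h^r_\#\mu_k^r$, with $h^r\in G$ and $\mathcal W_1(\mu_k^r,\mu_k)\le Cr^{1/2}$. Suppose that $\nu_k^r=\nu_i^r$ for some $i<k$ along a sequence $r\to0$. If $h^r$ has a bounded subsequence, then $\mu_k$ and $\mu_i$ are equivalent. Otherwise $\mu_i$ is a Dirac mass, by (M). Both are impossible, so $\nu_1^r,\dots,\nu_k^r$ are distinct for small $r$.

In either case Lemma 4.5 completes the induction. ■

*Proof of Theorem 3.1:* By Proposition 4.2, we may assume that $\boldsymbol\mu$ is flexible. Fix an $\epsilon$-net of $\mathcal S$ with $q$ points, and put $\delta=\min\{\epsilon/q,1/(4d)\}$.

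The Besicovitch covering theorem provides finitely many disjoint open balls $\mathcal B_l$, of arbitrarily small radius, such that for every $i$
$$\mu_i(\mathcal B_l)\le\delta,\qquad\mu_i\Big(\bigcup_l\mathcal B_l\Big)\ge1-\delta.$$
Choose $a_l\in\mathcal B_l$ so that any $2d$ of these points are spanning.

Let $u$ equal $\mathbf P_xa_l$ times the distance to $\partial\mathcal B_l$ on each $\mathcal B_l$, and zero elsewhere. Its flow collapses each ball to $a_l$. If the radii are small, the tuple remains flexible, including in the limit. By Lemma 4.3, we reach a flexible tuple whose $i$-th entry is $\sum_l\mu_i(\mathcal B_l)\delta_{a_l}$ plus an atomless part of mass at most $\delta$. Each entry has at least $2d+1$ atoms.

Apply Lemma 4.3 again, with $u=0$ and small generic rotations $\xi_i$. All atoms are now private.

Assign the atoms of the $i$-th entry to points of the net, so that the resulting measure is within $C\epsilon$ of $\nu_i$. This is possible because each atom has mass at most $\epsilon/q$. Perturb the destinations generically, so that they are distinct from each other and from the present positions. We may also arrange that, for each $i$, any $2d$ of the positions and destinations are spanning.

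Now move the atoms one at a time, along arcs that avoid the other atoms. This is possible since $n\ge2$. Each move is the flow of a smooth local field vanishing at the other atoms. During each move, every entry keeps a spanning set of private atoms, so Lemmas 4.4 and 4.3 apply. The final entries are within $C\epsilon$ of their targets. Since $\epsilon$ is arbitrary, the theorem follows. ■

### E. Self-attention without a feed-forward layer

Let $X$ be the drift (3). The Jacobian of $X[\delta_y]$ at $y$ is now conformal, so Subsection B produces no shears. We obtain them from atoms instead.

Fix $a\in\mathcal S$ and put $y=-a$. For $z\ne y$, define
$$E_z[\nu](x)=\int\big(e^{\beta\langle x,x'\rangle}-e^{\beta\langle y,x'\rangle}\big)\mathbf P_xx'\,d\nu(x')-T_{y,v[\nu]}(x),$$
where $v[\nu]$ is determined by the condition $E_z[\nu](z)=0$. This field is the integral of a smooth kernel against $\nu$.

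The difference $X[\nu]-E_z[\nu]$ is conformal for every $\nu$. Along a single trajectory, it can be cancelled by a time-dependent element of $\mathfrak g$. By Lemma 4.1, every solution $\mu_t$ for the field $g^*E_z$, with $g\in G$, therefore satisfies $\mu_0\rightsquigarrow\mu_t$.

Taylor's formula at $y$ gives

$$|E_z[\nu](x)-L_{a,\Theta[\nu]}(x)|\le C|x-y|^2,\tag{13}$$

where
$$\Theta[\nu]=\beta\int e^{\beta\langle y,x'\rangle}(\mathbf P_yx')(\mathbf P_yx')^\top d\nu(x').$$
Let $g=h_{a,z}\,g_{a,\lambda}$. Since $h_{a,z}$ agrees with the identity to first order at $y$, (6) and (13) yield

$$\sup_x|g^*E_z[\mu](x)-L_{a,\Theta[g_\#\mu]}(x)|\le C\lambda,\qquad g^*E_z[\mu](a)=0.\tag{14}$$

*Lemma 4.7:* If $\mu(\{a\})>0$, then $\mu\rightsquigarrow(e^{L_{a,\Sigma}})_\#\mu$ for every symmetric $\Sigma$.

*Proof:* Take a unit vector $z\perp a$ and follow $g^*E_z$. By (14), the atom stays at $a$, and
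$$\lambda+|x_t-a|\ge e^{-Ct}|x_0-a|.$$
By (6), $gx_t\to y$ as $\lambda\to0$ for every $x_0\ne a$, uniformly on bounded time intervals. Dominated convergence gives $\Theta[g_\#\mu_t]\to\beta\mu(\{a\})zz^\top$.

By (14) and (4), we obtain $\mu\rightsquigarrow(e^{tL_{a,zz^\top}})_\#\mu$ for all $t\ge0$. Composing these maps over an eigenbasis of $\Sigma$, together with a dilation, proves the lemma. ■

*Lemma 4.8:* If $a\in\operatorname{supp}\mu$, then every neighborhood of $\mu$ contains a measure $\mu'$ with $\mu\rightsquigarrow\mu'$ and $\mu'(\{a\})>0$.

*Proof:* We may assume $\mu(\{a\})=0$. We use $E_a$, for which $h_{a,a}$ is the identity. Put
$$s(x)=\log|\pi_a(x)|,\qquad\rho[\nu]=\int|\mathbf P_yx'|^2d\nu(x').$$
Then $|\mathbf P_yx|\le4e^{-|s(x)|}$ and $|\Theta[\nu]|\le C\rho[\nu]$.

For $\nu=\delta_{\pm y}$, the derivative of $E_a[\nu]$ at $a$ is $-2\sinh\beta\,I$. By smoothness of the kernel, for general $\nu$ it is $-2\sinh\beta\,I+O(\rho^{1/2})$. Together with (13), this gives constants $s_0,\rho_0>0$ such that, along the flow of $E_a$,

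$$\begin{aligned}\dot s&\ge\sinh\beta&&\text{if }s\ge s_0\text{ and }\rho\le\rho_0,\\ |\dot s|&\le C(\rho+e^s)&&\text{if }s\le0.\end{aligned}\tag{15}$$

Under the flow of $g_{a,\lambda}^*E_a$, the same estimates hold for $s_\lambda=s+\log\lambda$, with $\rho$ evaluated at $(g_{a,\lambda})_\#\mu_t$.

We first describe one round of the construction. Suppose the shell $\{|s_\lambda|\le\ell\}$ has mass at most $\eta$, where $\ell$ is large and $\ell\eta$ is small. Follow $g_{a,\lambda}^*E_a$ for time $3\ell/\sinh\beta$. We claim that throughout the round

$$\rho\le\eta+32e^{-2(\ell-1)}.\tag{16}$$

As long as (16) holds, (15) shows that points starting in $\{s_\lambda>\ell\}$ remain there. It also shows that points starting in $\{s_\lambda<-\ell\}$ remain in $\{s_\lambda<-\ell+1\}$, because $C\ell(\eta+e^{-\ell})<1$. This gives (16) with $16$ in place of $32$, and the claim follows by continuity.

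At the end of the round, points that started in $\{s_\lambda>\ell\}$ lie in $\{s_\lambda>4\ell\}$. So the shell $\{-\ell+1\le s_\lambda\le4\ell\}$ has mass at most $\eta$. It contains two disjoint shells of half-width $\ell+1$, and one of them has mass at most $\eta/2$. Write this one as $\{|s_{\lambda'}|\le\ell+1\}$. Then $\lambda'\le e^{-2}\lambda$, and the points that started in $\{s_\lambda>\ell\}$ now lie in $\{s_{\lambda'}>\ell+1\}$.

We can therefore repeat the round indefinitely, with
$$\ell_j=\ell_0+j,\qquad\eta_j=2^{-j}\eta_0,\qquad\lambda_j\le e^{-2j}\lambda_0.$$
To start, choose $\ell_0$ large, then $\eta_0$ small, and then $\lambda_0$ so small that the first shell has mass at most $\eta_0$. By (14) and (16), each point moves in total by at most
$$C\sum_j\ell_j\big(\lambda_j+\eta_j+e^{-2\ell_j}\big),$$
which is as small as we wish. All points of the neighborhood $\{s_{\lambda_0}>\ell_0\}$ of $a$ converge to $a$. This neighborhood has positive mass, so the limit measure has an atom at $a$. ■

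*Proof of Theorem 3.2:* Let $\mu$ have full support. Apply Lemma 4.7 to the measures $\mu'$ of Lemma 4.8, and let $\mu'\to\mu$. This gives $\mu\rightsquigarrow(e^{L_{a,\Sigma}})_\#\mu$ for every $a$ and every symmetric $\Sigma$.

Consider the local fields $u$ such that $\mu\rightsquigarrow(e^{tu})_\#\mu$ for all $t\in\mathbb R$ and all $\mu$ of full support. As in Lemma 4.1, they form a linear space that is closed under uniform limits among local fields. It contains $\mathfrak g$ and the shears. By Lemma 4.2, it contains every local field.

Finally, take $N=1$ in the proof of Theorem 3.1 and stop the collapse at a large finite time. That construction carries an atomless measure arbitrarily close to any target by finitely many flows of local fields. Each of these flows preserves full support, and the theorem follows. ■

### F. Uniform approximation of flow maps

*Proof of Theorem 3.3:* Let $\mathcal L=\mathcal A\cap(-\mathcal A)$. This linear space contains every field that is a uniform limit of its elements. By Lemma 4.1, it suffices to show that $\mathcal L$ contains all fields.

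*Step 1: local fields.* By (7), the real scalar in (11) takes both signs at regular points. Hence $K\in\mathcal L$. For any regular point and any smooth $f$, we have $Z_f=Z_{f+c}-c\kappa K\in\mathcal A$ for large $c$. Replacing $f$ by $-f$ gives $Z_f\in\mathcal L$.

The field (10) is continuous in $(y,B,J)$ and linear in $(B,J)$. Let $y\to y_0$ from the two sides of the switching hyperplane and subtract. The terms containing $J$ cancel. So $\mathcal L$ contains the fields $u_f$ built from the non-conformal map (12). As in Proposition 4.1, these and $\mathfrak g$ span a dense subspace. Thus $\mathcal L$ contains all local fields, and it is invariant under pull-back by the flows of smooth local fields.

*Step 2: brackets.* Call a field *polynomial* if it is the integral of a smooth kernel against a tensor power of $\mu$. For two such fields, let $\nabla_YY'$ be the derivative of $Y'[\mu](x)$ when $x$ and the mass of $\mu$ move with velocity $Y[\mu]$. Put $[Y,Y']=\nabla_YY'-\nabla_{Y'}Y$, as in [10].

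By Taylor's formula, the commutator of the two flows at time $\sqrt s$ is within $O(s^{3/2})$ of $e^{s[Y,Y']}$. By (8), the bracket of two polynomial elements of $\mathcal L$ belongs to $\mathcal L$.

We also need an elementary fact. For a unit vector $e$, the fields $\langle e,v\rangle v$, with $v$ smooth and local, span a space containing every smooth local $v_0$ supported away from $\pm e$. Indeed, choose $v$ with $\langle e,v\rangle=1$ on the support of $v_0$, and put $v'=v_0-\frac12\langle e,v_0\rangle v$. Then $v_0=\langle e,v\rangle v'+\langle e,v'\rangle v$, and the fact follows by polarization.

*Step 3: linear dependence on $\mu$.* Let $\theta=\langle e,x\rangle/\delta$ and $u=\delta\sin\theta\,v$. Bracketing with $u$ acts on the kernel $k(x,x')=\mathbf P_xx'$ of $K$ as the sum of the Lie derivative in $x$ and the derivative along $u$ in $x'$. The former equals
$$-\cos\theta\,\langle e,k\rangle v+\delta\sin\theta\,[v,k].$$
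When the bracket is applied twice, every term containing a derivative in $x'$ is $O(\delta)$. The remaining terms give
$$[u,[u,K]]=(\sin^2\theta+\cos^2\theta)\,\langle e,K\rangle\langle e,v\rangle v+O(\delta).$$
Let $\delta\to0$ and use the fact from Step 2. Since $\langle e,K\rangle$ vanishes at $x=\pm e$, we obtain $\langle e,K\rangle v\in\mathcal L$ for every smooth local $v$.

Let $\mathcal M$ be the space of smooth functions $p(x,x')$ such that $\big(\int p(x,x')\,d\mu(x')\big)v(x)\in\mathcal L$ for all smooth local $v$. It contains $1$ and $\langle\mathbf P_xe,x'\rangle$. It is stable under multiplication by smooth functions of $x$. By Step 1, it is also stable under moving both arguments by the flow of a smooth local field.

Fix $x$. The closure of $\{p(x,\cdot):p\in\mathcal M\}$ contains $\langle e,e^{tu}x'\rangle$ whenever $e\perp x$ and $u(x)=0$. Differentiating in $t$, we see that it contains $\langle e,u(x')\rangle$. It therefore contains every smooth function vanishing near $x$, as well as the constants, and so it is all of $C(\mathcal S)$.

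A partition of unity in $x$ now shows that every smooth $\varphi(x')$ is a uniform limit of elements of $\mathcal M$. Hence $(\int\varphi\,d\mu)\,v\in\mathcal L$ for all smooth $\varphi$ and $v$.

*Step 4: products.* Let $F$ and $F'$ be polynomials in integrals of smooth functions against $\mu$. Suppose $Fv,F'v\in\mathcal L$ for all smooth local $v$. Then
$$\big[F\sqrt\delta\cos\theta\,v,\;F'\sqrt\delta\sin\theta\,v\big]=FF'\langle e,v\rangle v+O(\delta).$$
By Step 2 and a partition of unity, $FF'v\in\mathcal L$ for all smooth local $v$. The Stone–Weierstrass theorem on $\mathcal P\times\mathcal S$ shows that sums of such fields approximate every field uniformly. ■

### G. The two obstructions

*Proof of Proposition 3.1:* Under the field $\mathbf P_xb$,

$$\frac{d}{dt}\log|x-x'|=-\tfrac12\langle b,x+x'\rangle.\tag{17}$$

The contribution of $X$ to this derivative is at most $L$ in absolute value. The terms (17) cancel in the logarithm of the cross-ratio
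$$\frac{|x_1-x_2|\,|x_3-x_4|}{|x_1-x_3|\,|x_2-x_4|}.$$
So, for every control, this logarithm changes by at most $4Lt_f$.

For part 1, Markov's inequality gives two sets, each of uniform measure at least $1/4$, that are sent within $4\epsilon$ of $e$ and $-e$ respectively. Choose $x_1,x_2$ in the first and $x_3,x_4$ in the second, with each pair separated by a constant depending only on $d$. The cross-ratio is initially bounded below by such a constant, and it is finally at most $64\epsilon^2$. This proves part 1.

For part 2, consider the motion of the two atoms of $\frac12(\delta_x+\delta_{x'})$. Give the space of pairs of distinct points the volume
$$|x-x'|^{-2n}\,dx\,dx'.$$
We compute divergences for this volume, using (17) and $\operatorname{div}\mathbf P_xb=-n\langle b,x\rangle$. The control field has divergence $0$. The field $K$ has divergence
$$-n\langle x,x'\rangle+n(1+\langle x,x'\rangle)=n.$$
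If $X-K$ has Lipschitz constant $\delta<1/5$, it contributes at most $3n\delta$ through the ordinary divergence and $2n\delta$ through the density. Every control therefore multiplies volumes by at least $e^{n(1-5\delta)t_f}$.

Choose a smooth local $\chi$ that vanishes on two disjoint closed balls $O_1,O_2$ and whose time-one flow is not the identity. Suppose flow maps of (1) converge uniformly to $e^\chi$. They send $O_1\times O_2$ into shrinking neighborhoods of itself, so their final times tend to $0$. Then $e^\chi$ preserves all cross-ratios, and so it is a Möbius map [18]. It fixes an open set, and hence it is the identity. This contradiction finishes the proof. ■
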